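\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}

\newcommand{\E}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\law}{\mathcal{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{The tail processes of martingale differences and volatility models,\\ with application to sharp bounds on financial risk}
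\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davis, Drees, Segers and Warcho\l{} [J.\ Econometrics (2018) 205, 508--525] use the spectral tail process to check whether a fitted model reproduces the extremes of a return series. We determine what can be reproduced by any model at all in two basic classes. The first consists of the stationary, regularly varying martingale differences with index $\alpha>1$. The second consists of the regularly varying volatility models $X_t=\sigma_tZ_t$ with a given innovation law, which has either a moment of order above $\alpha$, or is symmetric with a moment of order $\alpha$. For both classes we find necessary and sufficient conditions on the spectral tail process. If the innovation law has no atoms, an invertible first-order volatility recursion attains every possibility. Sharp model-free bounds follow. ARCH(1) maximizes the extremogram among volatility models with the same innovations and tail index. For martingale differences with $\alpha\ge2$, the square-root rule understates the extreme quantiles of absolute weighted sums by at most the factor $\sqrt{\alpha-1}$, and no smaller constant works for all weights.
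\end{abstract}

\section{Introduction}
\label{sec:intro}

Models for financial returns are usually built by trial and error. One fits a specification, finds a feature of the data that it misses, and enlarges it. \citet{DDSW} brought serial extremal dependence into this cycle. They estimated the probability that a positive or negative shock is followed, $t$ days later, by a larger shock of either sign. For the S\&P500 index they found an asymmetry that GARCH(1,1) misses and APARCH(1,1) captures. They also noticed that negative extremes tend to be followed by positive ones.

Such a comparison treats one model at a time. When it fails, it does not say whether a better volatility equation would help, whether the multiplicative form $X_t=\sigma_tZ_t$ is at fault, or whether the pattern is incompatible even with unpredictable returns. To decide this, one needs to know the full range of extremal behavior of each model class. Our aim is to find that range.

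A strictly stationary real time series $(X_t)_{t\in\ZZ}$ is \emph{regularly varying} with index $\alpha>0$ and \emph{spectral tail process} $\Theta=(\Theta_t)_{t\in\ZZ}$ if, for all $s\le0\le t$,
\begin{equation}
\label{eq:rv}
\law\bigl(X_s/u,\dots,X_t/u \bigm| |X_0|>u\bigr)\to\law(Y\Theta_s,\dots,Y\Theta_t),\qquad u\to\infty,
\end{equation}
weakly. Here $|\Theta_0|=1$, and $Y$ is independent of $\Theta$ with $\PP[Y>y]=y^{-\alpha}$ for $y\ge1$. \citet{BS} showed that stationarity implies the \emph{time-change formula}
\begin{equation}
\label{eq:tc}
\E f(\Theta_{s-i},\dots,\Theta_{t-i})
=\E\Bigl[f\Bigl(\frac{\Theta_s}{|\Theta_i|},\dots,\frac{\Theta_t}{|\Theta_i|}\Bigr)|\Theta_i|^\alpha\,\1(\Theta_i\ne0)\Bigr]
\end{equation}
for $i\in\ZZ$, $s\le0\le t$, and all measurable $f(y_s,\dots,y_t)\ge0$ that vanish when $y_0=0$. We write $\cS_\alpha$ for the set of processes with $|\Theta_0|=1$ that satisfy \eqref{eq:tc}.

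Earlier work is of two kinds. First, the extremes of particular financial models have been computed. For ARCH and GARCH, see \citet{dH}, \citet{MS}, \citet{BDM} and \citet{EFJS}. For stochastic volatility (SV), see \citet{DM01}, \citet{MR} and \citet{JD}. Second, there are converse theorems, and these are closest to our results. \citet{JS} described the tail chains of Markov processes. \citet{PS}, \citet{DHS} and \citet{J19} proved that every member of $\cS_\alpha$ is the spectral tail process of some stationary series. Their constructions do not prescribe the conditional law of an observation given the past, which is what a financial model specifies.

Our main result is that the model classes impose only the following conditions beyond \eqref{eq:tc}. For martingale differences with $\alpha>1$, each $\Theta_t$ with $t\ge1$ is centered given its entire past. For volatility models, under the moment condition (V) below, its conditional law is a scale mixture of the innovation law, and the law of $\Theta_0$ is fixed by the innovations. Necessity comes from a short limiting argument. It needs neither mixing nor regular variation of $\sigma_t$, which can fail even though $X_t$ is regularly varying \citep{JMRS}. The main work is the converse. It covers tail processes that do not tend to zero. For atomless innovations, it produces a model whose volatility is a function of past returns.

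The characterization turns questions about whole model classes into solvable extremal problems. We find the exact range of the sign-conditioned laws estimated by \citet{DDSW}. For instance, with Gaussian innovations and $\alpha=3$, no volatility equation gives $\PP[|\Theta_t|>1]$ a value above $0.243$ at any positive lag. We also show that martingale inequalities in $L^\alpha$ become inequalities between extreme quantiles. For the inequalities of Doob and Burkholder, the best constants are unchanged.

Section~\ref{sec:frame} introduces the model classes and Section~\ref{sec:main} states the main results. These are applied to the persistence of shocks and the aggregation of risk in Section~\ref{sec:app}. The proofs are given in Section~\ref{sec:proofs}.

\section{Framework}
\label{sec:frame}

\subsection{Model classes}

A \emph{martingale model}, or $\cM$-model, is a stationary integrable series with $\E[X_t\mid X_s,\,s<t]=0$.

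Fix a random variable $Z$ that is not almost surely zero. A \emph{volatility model}, or $\cV$-model, is a series $X_t=\sigma_tZ_t$ in which $(\sigma_t,Z_t)_{t\in\ZZ}$ is stationary, $\sigma_t>0$, and $Z_t$ is a copy of $Z$ independent of $((\sigma_s)_{s\le t},(Z_s)_{s<t})$. This includes the stationary causal GARCH, APARCH, EGARCH and ARCH($\infty$) models, as well as regime-switching and SV models.

Write $x_\pm=\max(\pm x,0)$ and let $\|\cdot\|_\alpha$ be the $L^\alpha$-norm. The letter $\cC$ stands for $\cM$ or $\cV$. Unless stated otherwise, we assume the corresponding condition:
\begin{description}
\item[(M)] $\alpha>1$.
\item[(V)] $m:=\E|Z|^\alpha<\infty$, and either $Z$ is symmetric or $\E|Z|^{\alpha+\varepsilon}<\infty$ for some $\varepsilon>0$.
\end{description}
Under (V), put $p_Z=\E Z_+^\alpha/m$.

Let $\xi$ be a random variable and $U$ a random element of a Polish space. We say that $\xi$ is \emph{of type $\cM$ given $U$} if $\xi$ is integrable and $\E[\xi\mid U]=0$. It is \emph{of type $\cV$ given $U$} if $(U,\xi)$ has the law of $(U,SZ)$, where $S\ge0$ and $Z$ is independent of $(U,S)$. Equivalently, there is a Markov kernel $k$ such that $\law(\xi\mid U=y)$ is the scale mixture of $Z$ with mixing law $k(y,\cdot)$ on $[0,\infty)$. A finite random sequence is a \emph{$\cC$-sequence} if each term is of type $\cC$ given its predecessors.

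The type is preserved by each of the following operations, provided for $\cM$ that integrability is retained:
\begin{itemize}
\item replacing $U$ by a function of $U$, or adjoining a variable independent of $(U,\xi)$;
\item multiplying $\xi$ by a nonnegative function of $U$;
\item changing the probability by a density that is a function of $U$;
\item forming finite mixtures of laws of $(U,\xi)$.
\end{itemize}
These facts are immediate from the definitions and will be used freely.

\subsection{Tail measures}

We rely on two known results.
\begin{description}
\item[(F1)] If a stationary series satisfies \eqref{eq:rv} for $s=0$ and all $t\ge0$, then it is regularly varying. The law of $\Theta\in\cS_\alpha$ is determined by that of $(\Theta_t)_{t\ge0}$ \citep[Theorems~2.1 and~3.1]{BS}.
\item[(F2)] Call $\nu$ a \emph{tail measure} if it is a shift-invariant Borel measure on $\RR^\ZZ\setminus\{0\}$ with $\nu(cA)=c^{-\alpha}\nu(A)$ for $c>0$ and $\nu(|x_0|>1)=1$. Tail measures correspond one-to-one to laws of $\Theta\in\cS_\alpha$, the restriction of $\nu$ to $\{|x_0|>1\}$ being the law of $Y\Theta$ \citep[Section~2]{DHS}.
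\end{description}

Let $\cH_N$ be the set of continuous $H:\RR^N\to[0,\infty)$ with $H(cx)=cH(x)$ for $c\ge0$. For a regularly varying series with tail measure $\nu$, put
\[
\tau(H):=\lim_{u\to\infty}\frac{\PP[H(X_1,\dots,X_N)>u]}{\PP[|X_0|>u]}=\nu\bigl(H(x_1,\dots,x_N)>1\bigr),
\qquad \rho(H):=\tau(H)^{1/\alpha}.
\]
Then $\rho(H)$ is the limit, as $q\uparrow1$, of the ratio of the $q$-quantiles of $H(X_1,\dots,X_N)$ and $|X_0|$.

A finite random sequence $\xi$, padded with zeros and such that $D=\sum_j\E|\xi_j|^\alpha\in(0,\infty)$, generates the tail measure
\begin{equation}
\label{eq:nuxi}
\nu_\xi(A)=\frac1D\sum_{j\in\ZZ}\int_0^\infty\PP\bigl[(r\xi_{j+t})_{t\in\ZZ}\in A\bigr]\,\alpha r^{-\alpha-1}\,dr .
\end{equation}
Its spectral tail process is $(\xi_{j+t}/|\xi_j|)_t$, where the anchor $j$ and the sequence are weighted by $|\xi_j|^\alpha/D$. This construction is standard; see \citet{PS} and \citet{J19}.

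\section{Main results}
\label{sec:main}

\subsection{Characterization of the spectral tail processes}

\begin{theorem}
\label{thm:main}
Let $\cC=\cM$ under {\rm(M)}, or $\cC=\cV$ under {\rm(V)}. A process $\Theta$ is the spectral tail process of a regularly varying $\cC$-model with index $\alpha$ if and only if
\begin{itemize}
\item[(a)] $\Theta\in\cS_\alpha$;
\item[(b)] for every $t\ge1$, $\Theta_t$ is of type $\cC$ given $(\Theta_s)_{s<t}$;
\item[(c)] in the case $\cC=\cV$, $\PP[\Theta_0=1]=p_Z$.
\end{itemize}
The model can be chosen $\beta$-mixing, with $\PP[|X_0|>u]\sim cu^{-\alpha}$ for some $c>0$.
\end{theorem}

For Gaussian or Student innovations, as for any atomless law, a separate source of randomness in the volatility adds no further possibilities.

\begin{theorem}
\label{thm:garch}
Assume {\rm(V)}, let $Z$ have no atoms, and let $z_0$ be a median of $|Z|$. The volatility model in Theorem~\ref{thm:main} can be chosen such that
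\[
\sigma_{t+1}=g(\sigma_t,X_t)
\]
for a Borel function $g$ with $g(\cdot,x)=1$ whenever $|x|\le z_0$. In particular, $\sigma_t$ is a function of the almost surely finitely many returns observed since the last one in $[-z_0,z_0]$.
\end{theorem}

The function $g$ is irregular and is not meant for fitting. The theorem shows that the tail process alone can never reveal that volatility is latent. It can, however, reveal feedback from returns to volatility; see Section~\ref{sec:sv}.

Condition (b) is necessary for every innovation law. This shows that the extremal independence of SV models with sufficiently heavy-tailed noise \citep{DM01} does not depend on the dynamics of the volatility.

\begin{corollary}
\label{cor:heavy}
Instead of {\rm(V)}, suppose that $\E|Z|^\alpha=\infty$. Then every regularly varying volatility model with index $\alpha$ has $\Theta_t=0$ almost surely for all $t\ne0$.
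\end{corollary}

Two boundary cases are not settled here. They are martingale models with $\alpha=1$, and asymmetric innovations with a finite moment of order $\alpha$ but of no higher order.

\begin{remark}
For volatility models, it is not enough to condition on $\Theta_0,\dots,\Theta_{t-1}$ in (b). Let $Z,Z_1,Z_2,Z_3$ be independent standard normal variables, with density $\varphi$. Let $B$ be independent of them with density $\varphi(x/2)-\varphi(x)$, so that $\law(B)=2N(0,4)-N(0,1)$. In \eqref{eq:nuxi}, let $\xi$ be $(Z_1,Z_2,|Z_2|Z_3)$ or $(Z_1,|Z_1|B,0)$ with equal probabilities.

The anchor $Z_2$ in the first case and the anchor $Z_1$ in the second have equal weights. Together they give an $N(0,4)$ variable followed by zeros. Every other anchor is followed by a $\cV$-sequence. Hence (a), (c) and the weakened form of (b) hold. However, $\law(\Theta_1\mid\Theta_{-1}=0)$ is a signed normal scale mixture with a negative atom at scale one. By uniqueness of Laplace transforms it is not a proper mixture, so (b) fails.
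\end{remark}

\subsection{From moment inequalities to tail inequalities}

The next result says that the tails of stationary models are governed by the moments of finite sequences, which need be neither stationary nor heavy-tailed. It is in the spirit of the transference principle of \citet{Cal}.

\begin{theorem}
\label{thm:transfer}
Let $\cC$ be as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[(i)] For every regularly varying $\cC$-model with index $\alpha$ and every $N$, there are $\cC$-sequences $\xi^{(n)}$ of length $N$ in $L^\alpha$ such that $\E H(\xi^{(n)})^\alpha\to\tau(H)$ for all $H\in\cH_N$.
\item[(ii)] For every nonzero $\cC$-sequence $\xi$ in $L^\alpha$, there is a regularly varying $\cC$-model with index $\alpha$ such that, for all $N$ and $H\in\cH_N$,
\begin{equation}
\label{eq:ratio}
\tau(H)=\frac{\sum_{j\in\ZZ}\E H(\xi_{j+1},\dots,\xi_{j+N})^\alpha}{\sum_{j\in\ZZ}\E|\xi_j|^\alpha}.
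\end{equation}
\end{itemize}
Consequently, the supremum of $\tau(H)$ over all such models equals the supremum of the right-hand side of \eqref{eq:ratio} over all such sequences.
\end{theorem}

\section{Application}
\label{sec:app}

All models in this section are regularly varying with index $\alpha$.

\subsection{Persistence of shocks}

The forward and backward estimators of \citet{DDSW} target the laws of $\Theta_t$ given $\Theta_0=\pm1$. Their exact range is as follows.

\begin{theorem}
\label{thm:range}
Let $\cC$ be as in Theorem~\ref{thm:main} and fix $t\ge1$. A random pair $(A,B)$ with $|A|=1$ has the law of $(\Theta_0,\Theta_t)$ for some $\cC$-model if and only if $B$ is of type $\cC$ given $A$,
\begin{equation}
\label{eq:budget}
\E B_+^\alpha\le\PP[A=1],\qquad \E B_-^\alpha\le\PP[A=-1],
\end{equation}
and, in the case $\cC=\cV$, $\PP[A=1]=p_Z$. In that case, with $B=SZ$, condition \eqref{eq:budget} reads $m\E S^\alpha\le1$.
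\end{theorem}

With symmetric innovations, $\PP[\Theta_t>1\mid\Theta_0=-1]=\PP[\Theta_t<-1\mid\Theta_0=-1]$ for every volatility equation. If rebounds after a crash are more frequent than further falls, then no refinement of APARCH with symmetric noise will reproduce this in the limit. The pattern does not contradict the martingale property, though. Let $A$ be symmetric and $B=0$ on $\{A=1\}$. On $\{A=-1\}$, let $B=2$ with a small probability $q$ and $B=-2q/(1-q)$ otherwise. Then \eqref{eq:budget} holds, and every larger aftershock at lag $t$ is a rebound.

Next, consider the extremogram of \citet{DM09},
\[
\chi_t=\lim_{u\to\infty}\PP\bigl[|X_t|>u\bigm| |X_0|>u\bigr]=\E\bigl[|\Theta_t|^\alpha\wedge1\bigr].
\]
By the \emph{ARCH(1) tail chain} we mean the process in $\cS_\alpha$ with $\PP[\Theta_0=1]=p_Z$ and $\Theta_t=m^{-1/\alpha}|\Theta_{t-1}|Z_t$ for $t\ge1$, driven by fresh independent innovations. It corresponds to the equation $\sigma_t^2=\omega+m^{-2/\alpha}X_{t-1}^2$.

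\begin{corollary}
\label{cor:arch}
Assume {\rm(V)} and let $t\ge1$.
\begin{itemize}
\item[(i)] Every volatility model satisfies $\chi_t\le\E[(|Z|^\alpha/m)\wedge1]$. If $|Z|$ has support $[0,\infty)$ and $\PP[Z=0]=0$, then equality holds at $t=1$ if and only if $\Theta$ is the ARCH(1) tail chain.
\item[(ii)] If $Z$ is standard normal and $\alpha\ge2$, every volatility model satisfies
\[
\PP[|\Theta_t|>1]\le\PP\bigl[|Z|>\|Z\|_\alpha\bigr],\qquad
\PP\bigl[|\Theta_t|>1\bigm|\Theta_0=\pm1\bigr]\le\PP\bigl[|Z|>2^{-1/\alpha}\|Z\|_\alpha\bigr].
\]
\end{itemize}
For each $t$, each of these bounds is attained.
\end{corollary}

The tail indices estimated by \citet{DDSW} are close to $3$. At $\alpha=3$, the bounds in (ii) are approximately $0.243$ and $0.354$. They concern the limit process, so a comparison with data requires bias conditions such as those in that paper.

\subsection{Aggregation of risk}

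Consider a position whose exposure on day $j$ is a constant $a_j$. The square-root rule approximates a quantile of $|\sum_ja_jX_j|$ by $(\sum_ja_j^2)^{1/2}$ times the one-day quantile. The rule is known to understate risk in some models \citep{DZ}. We determine the worst case in the far tail. We also compare the return at the end of a period with the largest intermediate one and with realized volatility.

\begin{theorem}
\label{thm:risk}
\begin{itemize}
\item[(i)] Let $\alpha\ge2$. For all $N$ and $a_1,\dots,a_N\in\RR$,
\begin{equation}
\label{eq:sqrt}
\rho\bigl(|a_1x_1+\dots+a_Nx_N|\bigr)\le C\,(a_1^2+\dots+a_N^2)^{1/2}.
\end{equation}
Here $C=\sqrt{\alpha-1}$ for martingale models, and $C=\sqrt{\alpha-1}/\|Z\|_\alpha$ for volatility models with standard normal innovations.
\item[(ii)] For every martingale model and every $N$,
\begin{align*}
\rho\Bigl(\max_{j\le N}|x_1+\dots+x_j|\Bigr)&\le\frac{\alpha}{\alpha-1}\,\rho\bigl(|x_1+\dots+x_N|\bigr) &&\text{if }\alpha>1,\\
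\rho\bigl(|x_1+\dots+x_N|\bigr)&\le(\alpha-1)\,\rho\bigl((x_1^2+\dots+x_N^2)^{1/2}\bigr) &&\text{if }\alpha\ge2.
\end{align*}
\end{itemize}
Each of the four constants is the smallest that works for all models in the class, all $N$ and, in {\rm(i)}, all weights.
\end{theorem}

The constants in (i) are approached with geometric weights. We do not claim that they are optimal for equal weights.

\subsection{Stochastic volatility without feedback}
\label{sec:sv}

An \emph{SV model} is a volatility model in which the sequences $(\sigma_t)$ and $(Z_t)$ are independent. Such models can have clustered extremes \citep{MR}, but only up to a point.

\begin{proposition}
\label{prop:sv}
Let $\E|Z|^{\alpha+\varepsilon}<\infty$ for some $\varepsilon>0$, and let $Z'$ be an independent copy of $Z$. Every SV model satisfies $\chi_t\le\E(|Z|\wedge|Z'|)^\alpha/m$ for $t\ge1$. If $Z$ is standard normal and $\alpha\ge2$, it satisfies \eqref{eq:sqrt} with $C=1$. Both bounds are attained.
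\end{proposition}

Table~\ref{tab} compares the classes at $\alpha=3$. An extremogram above the first entry rules out every Gaussian SV model. One above the second entry rules out every Gaussian volatility model.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & Gaussian SV & Gaussian volatility & Martingale\\
\midrule
Largest extremogram $\chi_t$ & $0.232$ & $0.392$ & $1$\\
Best constant in \eqref{eq:sqrt} & $1$ & $1.210$ & $1.414$\\
\bottomrule
\end{tabular}
\caption{\label{tab}\footnotesize Sharp bounds for three model classes at $\alpha=3$, rounded to three decimals. The value $\chi_t=1$ comes from Theorem~\ref{thm:range} with independent symmetric signs $A$ and $B$.}
\end{table}

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}, and of Corollary~\ref{cor:heavy}]
Condition (a) is \eqref{eq:tc}. Fix $t\ge1$ and work conditionally on $|X_0|>u$. Then $\xi_u=X_t/|X_0|$ is of type $\cC$ given $U_u=(X_s/|X_0|)_{s<t}$. Moreover, $(U_u,\xi_u)$ converges in law to $((\Theta_s)_{s<t},\Theta_t)$ in the product topology.

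For $\cM$, choose $\beta\in(1,\alpha)$. By stationarity and Karamata's theorem,
\[
\E\bigl[|\xi_u|^\beta\bigm| |X_0|>u\bigr]\le1+\frac{\E[|X_0/u|^\beta\1(|X_0|>u)]}{\PP[|X_0|>u]}\to1+\frac{\alpha}{\alpha-\beta}.
\]
Thus $\xi_u$ is uniformly integrable. For bounded continuous $f$, the variable $f(U_u)\xi_u$ is centered, and so is its limit. This gives (b).

For $\cV$, write $\xi_u=S_uZ_t$ with $S_u=\sigma_t/|X_0|$. Under the conditional law, $Z_t$ is still a copy of $Z$ independent of $(U_u,S_u)$. Choose $c>0$ with $\PP[|Z|>c]>0$. The inequality $\PP[|\xi_u|>cr]\ge\PP[S_u>r]\PP[|Z|>c]$ shows that $S_u$ is tight as $u\to\infty$. Any subsequential limit of $(U_u,S_u)$ gives the representation required in (b).

That argument used no moment of $Z$. By \eqref{eq:tc}, $\E|\Theta_t|^\alpha=\PP[\Theta_{-t}\ne0]\le1$. If $\E|Z|^\alpha=\infty$, the representation $SZ$ of $\Theta_t$ therefore forces $S=0$. Hence $\Theta_t=\Theta_{-t}=0$, which proves the corollary.

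Condition (c) is clear for symmetric $Z$. Otherwise, let $p=\PP[\Theta_0=1]$ and let $Z'$ be a copy of $Z$ independent of the model. Exchanging $Z_0$ and $Z'$ shows that $(X_0)_+Z'_-$ and $(X_0)_-Z'_+$ have the same law. For $z\ge0$,
\[
\PP[(X_0)_\pm z>u]\big/\PP[|X_0|>u]\to\PP[\Theta_0=\pm1]\,z^\alpha .
\]
By Potter's bounds, these ratios are at most a constant times $1+z^{\alpha+\varepsilon}$ for large $u$. Dominated convergence yields $p\E Z_-^\alpha=(1-p)\E Z_+^\alpha$, that is, $p=p_Z$.
\end{proof}

For the converse, we read the tail measure as a dynamics on the space of pasts $y=(y_s)_{s\le0}$. Write $y\cdot x=(\dots,y_{-1},y_0,x)$ for the past obtained by appending $x$. Let $\Theta$ satisfy (a)--(c), let $\nu$ be its tail measure, and let $\mu$ be the image of $\nu$ under $x\mapsto(x_s)_{s\le0}$, restricted to $y\ne0$. On $\RR\setminus\{0\}$, define
\[
b(dx)=\nu(x_s=0\text{ for all }s<0,\ x_0\in dx).
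\]
This measure describes extremes without precursors. By homogeneity, $b(\pm x>r)=b_\pm r^{-\alpha}$, where $b_\pm=\PP[\Theta_0=\pm1,\ \Theta_s=0\text{ for all }s<0]$. We also regard $b$ as a measure on the pasts $0\cdot x$. For a measure $\pi$ on pasts and a kernel $Q$, let $\pi Q$ be the image of $\pi(dy)Q(y,dx)$ under $(y,x)\mapsto y\cdot x$.

\begin{lemma}
\label{lem:kernel}
There is a Markov kernel $Q$ from nonzero pasts to $\RR$ such that
\begin{equation}
\label{eq:kernel}
\nu\bigl((x_s)_{s\le0}\in dy,\ x_1\in dx\bigr)=\mu(dy)\,Q(y,dx)\quad\text{on }\{y\ne0\},\qquad \mu=\mu Q+b.
\end{equation}
For $\cM$, every $Q(y,\cdot)$ is centered. For $\cV$, it is the scale mixture of $Z$ with respect to a kernel $k(y,\cdot)$, and $b_\pm=(b_++b_-)\E Z_\pm^\alpha/m$.
\end{lemma}

\begin{proof}
The sets $\{|y_{-j}|>1/i\}$, for integers $j\ge0$ and $i\ge1$, cover the nonzero pasts. On $\{|x_{-j}|>1/i\}$, the measure $\nu$ is $i^\alpha$ times the law of $(Y\Theta_{s+j}/i)_s$. By (b), $x_1$ is of type $\cC$ given $(x_s)_{s\le0}$ under this law. For $\cM$, integrability follows from $\E Y<\infty$. Refine the cover to a countable partition and use the corresponding kernel on each piece, taking $\delta_0$ on exceptional null sets. This gives the first identity.

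By shift invariance, $\mu$ is also the image of $\nu$ under $x\mapsto(x_{s+1})_{s\le0}$, restricted to nonzero pasts. Splitting according to whether $(x_s)_{s\le0}$ vanishes gives the second identity.

For $\cV$, put $\gamma(ds)=\int\mu(dy)\,k(y,ds)$. Since $\nu$ is homogeneous,
\[
\int\PP[sZ_\pm>r]\,\gamma(ds)=c_\pm r^{-\alpha},\qquad c_\pm=\PP[\Theta_0=\pm1]-b_\pm .
\]
Let $Z'$ be an independent copy of $Z$. Evaluating $\int\PP[sZ_+Z'_->1]\,\gamma(ds)$ by conditioning on $Z'$, and then by conditioning on $Z$, gives $c_+\E Z_-^\alpha=c_-\E Z_+^\alpha$. So $(c_+,c_-)$ is a multiple of $(\E Z_+^\alpha,\E Z_-^\alpha)$. By (c), the same is true of $(b_+,b_-)$.
\end{proof}

The measure $\mu$ is infinite, so $Q$ does not by itself define a stationary series. We shall keep a finite part of $\mu$, stop the dynamics occasionally, and re-inject exactly the mass that is lost. This is the classical way of turning an excessive measure into an invariant one. Here it leaves the conditional laws intact, and it becomes invisible at high levels.

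\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
\emph{Step 1: a finite excessive measure.} Put
\[
R(y)=\sup_{j\ge0}2^{-j}|y_{-j}|,\qquad G=\{y:1<R(y)<\infty\}.
\]
Then $R(y\cdot x)=\max(R(y)/2,|x|)$ and
\begin{equation}
\label{eq:Rtail}
r^{-\alpha}\le\mu(R>r)\le r^{-\alpha}\sum_{j\ge0}2^{-j\alpha}.
\end{equation}
We define $Q(0,\cdot)$ and a weight $w\ge0$ such that $\kappa=wQ(0,\cdot)$ satisfies
\begin{equation}
\label{eq:kappa}
\kappa\le b\ \text{ on }\{|x|>1\},\qquad (b-\kappa)(|x|>u)=o(u^{-\alpha}).
\end{equation}

For $\cM$, let $\kappa$ be the restriction of $b$ to $\{|x|>1\}$, plus an atom at $1$ or $-1$ that makes the mean zero. This is possible because $\alpha>1$. Let $w$ be the total mass of $\kappa$, and take $Q(0,\cdot)=\delta_0$ if $w=0$.

For $\cV$, let $k(0,\cdot)=\law(Y)$, let $Q(0,\cdot)$ be the corresponding scale mixture, and put $w=(b_++b_-)/m$. By Lemma~\ref{lem:kernel}, $b=w\int_0^\infty\law(sZ)\,\alpha s^{-\alpha-1}ds$ away from zero, and $\kappa$ is the part of this integral over $s>1$. Hence $(b-\kappa)(|x|>u)=wu^{-\alpha}\E(|Z|^\alpha-u^\alpha)_+$, and \eqref{eq:kappa} follows.

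The measure $\pi=\mu|_G+w\delta_0$ is finite and nonzero. By \eqref{eq:kernel} and \eqref{eq:kappa},
\begin{equation}
\label{eq:excessive}
(\pi Q)|_G\le\mu|_G\le\pi.
\end{equation}
Write $R_0=R((x_s)_{s\le0})$. For $u>1$, homogeneity gives
\begin{align}
(\mu-\pi Q)(|y_0|>u)&=\nu(0<R_0\le1,\ |x_1|>u)+(b-\kappa)(|x|>u)\notag\\
&=u^{-\alpha}\,\nu(0<R_0\le1/u,\ |x_1|>1)+o(u^{-\alpha})=o(u^{-\alpha}).\label{eq:defect}
\end{align}

\emph{Step 2: a stationary Markov chain.} The chain has one idle state $\circ$ and a set of active states. For $\cM$, the active states are the pasts $y\in G\cup\{0\}$, and we put $\bar\pi=\pi$. For $\cV$, they are the pairs $(y,s)$ with $y\in G\cup\{0\}$ and $s\ge0$, and we put $\bar\pi(dy,ds)=\pi(dy)k(y,ds)$.

From an active state at time $t$, the chain moves as follows.
\begin{enumerate}
\item It emits a value $\tilde X_t$. For $\cM$, this is drawn from $Q(y,\cdot)$. For $\cV$, it is $s\tilde Z_t$, with $\tilde Z_t$ a fresh copy of $Z$.
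\item It proposes the past $y'=y\cdot\tilde X_t$. For $\cV$, it also proposes a scale $s'$ drawn from $k(y',\cdot)$.
\item If $y'\notin G$, the proposal is rejected. If $y'\in G$, it is rejected with probability $1/R(y')$. A rejection sends the chain to $\circ$; otherwise it moves to the proposed state.
\end{enumerate}
Let $P'$ be the sub-Markov kernel of accepted moves. By \eqref{eq:excessive}, $\eta=\bar\pi-\bar\pi P'$ is a nonnegative measure. Its total mass $|\eta|$ is the $\bar\pi$-integral of the rejection probability, so it is positive.

In the idle state, the chain emits $\tilde X_t=0$. It stays idle with probability $1/2$, and otherwise moves to a state drawn from $\eta/|\eta|$.

The finite measure $\bar\pi+2|\eta|\delta_\circ$ is invariant. Indeed, in one step the active states receive $\bar\pi P'+\eta=\bar\pi$, and $\circ$ receives $|\eta|+|\eta|$. Let $M$ be its total mass, and take the two-sided stationary version of the chain with its emissions.

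Every state, including $\circ$, leads to $\circ$ in one step with positive probability. The chain is therefore irreducible and aperiodic, with an invariant probability. Its transition probabilities converge in total variation from almost every state \citep[Chapter~13]{MT}. So the chain is $\beta$-mixing, and so is any series generated in its transitions.

\emph{Step 3: the tail process of $\tilde X$.} Fix $h\ge1$ and let $u>2^h$. On the event $|\tilde X_0|>u$, the past proposed at time $0$ is distributed according to $M^{-1}\pi Q$ restricted to $\{|y_0|>u\}$. By \eqref{eq:excessive} and \eqref{eq:defect},
\[
\PP[|\tilde X_0|>u]\sim M^{-1}u^{-\alpha},
\]
and the conditional law of that past is within $o(1)$ of $\mu(\,\cdot\mid|y_0|>u)$ in total variation.

On this event, compare the chain with the evolution that uses the same random inputs but accepts the proposals at times $0,\dots,h-1$. These proposals have $R>2^{-h}u$ and thus lie in $G$. The two evolutions differ with conditional probability at most $h2^h/u$. The second one generates its emissions by iterating $Q$.

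By \eqref{eq:kernel} and shift invariance, iterating $Q$ from $\mu(\,\cdot\mid|y_0|>u)$ produces $\nu(\,\cdot\mid|x_0|>u)$, which is the law of $uY\Theta$. Hence $\tilde X$ satisfies \eqref{eq:rv} for $s=0$. By (F1), it is regularly varying with spectral tail process $\Theta$.

\emph{Step 4: the model.} For $\cM$, take $X=\tilde X$. This series is integrable because $\alpha>1$, and each emission is centered given the history of the chain.

For $\cV$, draw $\tilde Z_t$ in the idle state as well and put $Z_t=\tilde Z_t$. Let $\sigma_t=s+1$ in an active state and $\sigma_t=1$ in the idle state. Then $X_t=\sigma_tZ_t$ is a volatility model, and
\begin{equation}
\label{eq:close}
\E|X_0-\tilde X_0|^\alpha<\infty.
\end{equation}
By stationarity, \eqref{eq:close} implies $\PP[|X_t-\tilde X_t|>\varepsilon u]=o(u^{-\alpha})$ for all $t$ and $\varepsilon>0$. So $X$ has the same marginal tail asymptotics as $\tilde X$ and the same limit in \eqref{eq:rv}.
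\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:garch}]
We modify the chain so that all its randomness comes from $Z_t$, and so that its state can be read from $\sigma_t$.

Let $\iota$ be a Borel injection of the active states into $(0,1)$, and define
\[
\sigma(\circ)=1,\qquad \sigma(y,s)=\bigl\lceil s+R(y)^{1/2}\bigr\rceil+1+\iota(y,s).
\]
This map is injective. By the Lusin--Souslin theorem, its range and its inverse are Borel. Let $\sigma_t$ be its value at the current state and put $X_t=\sigma_tZ_t$, with $Z_t$ a fresh copy of $Z$.

In an active state $(y,s)$, partition $\RR$ into dyadic intervals of length $2^{-\lceil s\rceil}$. Consider the conditional distribution function of $Z$ on the interval containing $Z_t$. Since $Z$ has no atoms, its value at $Z_t$ is uniform and independent of that interval. Split the binary digits of this value into two independent uniform variables. Apply the conditional quantile function to the first, and call the result $\tilde Z_t$.

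Given the history, $\tilde Z_t$ is a copy of $Z$, and $s|\tilde Z_t-Z_t|\le1$. The second uniform variable is independent of $\tilde Z_t$. Use it to draw $s'$ and the rejection decision in Step~2. In addition, reject whenever $|X_t|\le z_0$.

Extra rejections only decrease $P'$, so $\eta=\bar\pi-\bar\pi P'$ is still nonnegative for the new kernel. In the idle state, stay if $|Z_t|\le z_0$, which has probability $1/2$. Otherwise, use the atomless conditional law of $Z_t$ to draw the next state from the new $\eta/|\eta|$. Invariance and mixing follow as in Step~2.

In an active state,
\[
|X_t-\tilde X_t|\le\bigl(R(y)^{1/2}+3\bigr)|Z_t|+1,
\]
and in the idle state the difference is $|Z_t|$. The innovation is independent of the state, and $\int R^{\alpha/2}d\pi<\infty$ by \eqref{eq:Rtail}. Thus \eqref{eq:close} holds.

It remains to check that the extra rejections do not affect Step~3. At time $0$, \eqref{eq:close} gives $\PP[|\tilde X_0|>u,\ |X_0|\le z_0]=o(u^{-\alpha})$. At times $1,\dots,h-1$, before any rejection, we have $\sigma_t\ge(2^{-h}u)^{1/2}$. An extra rejection then has conditional probability at most $\PP[|Z|\le z_0(2^{-h}u)^{-1/2}]$, which tends to zero. So $X$ has spectral tail process $\Theta$.

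The next state is a Borel function of the current state and $Z_t=X_t/\sigma_t$, and it is $\circ$ whenever $|X_t|\le z_0$. This defines $g$ when its first argument is in the range of $\sigma$. Put $g=1$ elsewhere. Finally, $\PP[|X_0|\le z_0]>0$, so by ergodicity every time is almost surely preceded by such a return.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
(i) The spectral tail process satisfies (a)--(c), so Lemma~\ref{lem:kernel} applies. We split $\nu(H>1)$ into $N+1$ parts and represent each part by a $\cC$-sequence.

The functional $R_0$ is positively homogeneous and finite $\nu$-almost everywhere. Polar decomposition with respect to $R_0$ gives
\[
\nu(H>1,\ R_0>0)=\int_{\{R_0>1\}}H(x_1/R_0,\dots,x_N/R_0)^\alpha\,\nu(dx)=\E H(\xi^0)^\alpha .
\]
Here $\xi^0$ has the law of $\nu(R_0>1)^{1/\alpha}(x_1,\dots,x_N)/R_0$ under $\nu(\,\cdot\mid R_0>1)$. Taking $H=|x_j|$ shows that $\xi^0\in L^\alpha$. It is a $\cC$-sequence by Lemma~\ref{lem:kernel}.

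On $\{H>1,\ R_0=0\}$, the first nonzero coordinate has an index $j\in\{1,\dots,N\}$. Let $\Theta^\pm$ have the law of $(\Theta_t)_{t\ge1}$ given that $\Theta_0=\pm1$ and $\Theta_s=0$ for all $s<0$. If $b_\pm=0$, put $\Theta^\pm=0$. By (b), the initial segments of $\Theta^\pm$ are $\cC$-sequences, and they lie in $L^\alpha$. Polar decomposition with respect to $|x_j|$ shows that index $j$ contributes
\begin{equation}
\label{eq:birth}
\sum_\pm b_\pm\,\E H\bigl(0,\dots,0,\pm1,\Theta^\pm_1,\dots,\Theta^\pm_{N-j}\bigr)^\alpha .
\end{equation}
Let $\zeta\in L^\alpha$ be of type $\cC$ and independent of $(\Theta^+,\Theta^-)$. Then
\[
\xi^j=\bigl(0,\dots,0,\zeta,|\zeta|\Theta_1^{\sign\zeta},\dots,|\zeta|\Theta_{N-j}^{\sign\zeta}\bigr),
\]
read as zero if $\zeta=0$, is a $\cC$-sequence. The moment $\E H(\xi^j)^\alpha$ equals \eqref{eq:birth} with $\E\zeta_\pm^\alpha$ in place of $b_\pm$.

For $\cV$, a multiple of $Z$ has $\E\zeta_\pm^\alpha=b_\pm$, by Lemma~\ref{lem:kernel}. For $\cM$, a centered variable with the two values $r>0$ and $-r'<0$ has $\E\zeta_+^\alpha/\E\zeta_-^\alpha=(r/r')^{\alpha-1}$. We can therefore arrange that $\E\zeta_\pm^\alpha=b_\pm+1/n$. In both cases, take $\xi^{(n)}=(N+1)^{1/\alpha}\xi^J$, with $J$ independent and uniform on $\{0,\dots,N\}$.

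(ii) Consider the spectral tail process of $\nu_\xi$ in \eqref{eq:nuxi}. It satisfies (a) by (F2). For $t\ge1$, the weight $|\xi_j|^\alpha$ and the divisor $|\xi_j|$ are functions of the predecessors of $\xi_{j+t}$. This gives (b), with integrability for $\cM$ by H\"older's inequality. For $\cV$, we have $\E(\xi_j)_+^\alpha=p_Z\E|\xi_j|^\alpha$, which gives (c). Theorem~\ref{thm:main} provides a model with tail measure $\nu_\xi$. Integrating over $r$ in \eqref{eq:nuxi} gives \eqref{eq:ratio}.

For the last assertion, one inequality is (ii). For the other, apply (i) with a length $K\ge N$ and keep only the $K-N+1$ complete windows in the numerator of \eqref{eq:ratio}. The resulting lower bound tends to $(K-N+1)\tau(H)/K$. Now let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Necessity follows from Theorem~\ref{thm:main} and
\[
\E(\Theta_t)_\pm^\alpha=\nu(\pm x_t>1,\ x_0\ne0)\le\nu(\pm x_t>1)=\PP[\Theta_0=\pm1].
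\]
For sufficiency, we use the back-and-forth tail chain of \citet[Sections~4 and~5]{JS}. Under \eqref{eq:budget}, it is a process $\Theta'\in\cS_\alpha$ such that $(\Theta'_0,\Theta'_1)$ has the law of $(A,B)$. For $j\ge1$, given the entire past and $\Theta'_{j-1}=x$, the variable $\Theta'_j$ has law $\law(|x|B\mid A=\sign x)$ if $x\ne0$, and is zero if $x=0$. So $\Theta'$ satisfies (a)--(c).

Put $\Theta_{jt}=\Theta'_j$ and $\Theta_s=0$ for $s\notin t\ZZ$. Conditions (b) and (c) persist. So does \eqref{eq:tc}, both sides of which vanish when $i\notin t\ZZ$. Now apply Theorem~\ref{thm:main}.
\end{proof}

The next two proofs use an inequality of \citet[Proposition~2.1]{Rio}. If $\alpha\ge2$, $U,V\in L^\alpha$ and $\E[V\mid U]=0$, then
\begin{equation}
\label{eq:rio}
\|U+V\|_\alpha^2\le\|U\|_\alpha^2+(\alpha-1)\|V\|_\alpha^2 .
\end{equation}
Apply it successively to $n$ increments $\pm S/\sqrt n$ with independent symmetric signs. The central limit theorem and Fatou's lemma then give
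\begin{equation}
\label{eq:riogauss}
\|U+SZ\|_\alpha^2\le\|U\|_\alpha^2+(\alpha-1)\|S\|_\alpha^2
\end{equation}
for standard normal $Z$ independent of $(U,S)$. In particular, $\|Z\|_\alpha^2\le\alpha-1$.

\begin{proof}[Proof of Corollary~\ref{cor:arch}]
Represent $\Theta_t$ as $SZ$ given its past, so that $\E S^\alpha\le1/m$.

(i) The function $\psi(v)=\E[v|Z|^\alpha\wedge1]$ is concave and nondecreasing. Hence $\chi_t=\E\psi(S^\alpha)\le\psi(1/m)$. By Theorem~\ref{thm:range}, the constant $S=m^{-1/\alpha}$ is possible, and it gives equality.

If $|Z|$ has support $[0,\infty)$, then $\psi$ is strictly concave and strictly increasing, so equality forces $S=m^{-1/\alpha}$. For $t=1$, this means that $Q(y,\cdot)=\law(m^{-1/\alpha}|y_0|Z)$ for $\mu$-almost all $y$ with $y_0\ne0$. Since $\PP[Z=0]=0$, iterating $Q$ gives the forward ARCH(1) tail chain. Conclude by (c) and (F1).

(ii) Put $\psi(v)=\PP[|Z|>v^{-1/\alpha}]$, with $\psi(0)=0$, and write $c=v^{-1/\alpha}$. Then $\psi'(v)=2\varphi(c)c^{\alpha+1}/\alpha$. So $\psi$ is convex up to the point where $c^2=\alpha+1$ and concave afterwards.

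Take a point $v$ with $c^2\le\alpha-1$. The tangent there dominates $\psi$ on the concave part. Its value at zero is
\[
2\PP[Z>c]-2c\varphi(c)/\alpha\ge0,
\]
because $\PP[Z>c]\ge c\varphi(c)/(1+c^2)$. The tangent thus dominates $\psi$ at both ends of the convex part, and hence everywhere. It follows that $\E\psi(W)\le\psi(v)$ whenever $W\ge0$ and $\E W\le v$.

Since $\|Z\|_\alpha^2\le\alpha-1$, this applies to $v=1/m$ and to $v=2/m$. The bounds now follow from $\E S^\alpha\le1/m$ and $\E[S^\alpha\mid\Theta_0=\pm1]\le2/m$. By Theorem~\ref{thm:range}, they are attained with $S^\alpha=1/m$ and $S^\alpha=(2/m)\1(\Theta_0=\pm1)$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
(i) Iterating \eqref{eq:rio} or \eqref{eq:riogauss} gives $\|\sum_ja_j\xi_j\|_\alpha^2\le C^2\sum_ja_j^2\|\xi_j\|_\alpha^2$ for every $\cC$-sequence in $L^\alpha$. Apply this to the sequences in Theorem~\ref{thm:transfer}(i), for which $\|\xi_j^{(n)}\|_\alpha\to1$.

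For sharpness, let $Z,Z_1,Z_2,\dots$ be independent symmetric signs for $\cM$, and independent standard normal variables for $\cV$. Put $c=\|Z\|_\alpha$, so that $C=\sqrt{\alpha-1}/c$ in both cases. For small $\delta>0$, there is $\lambda\in(0,1)$ with $\E|\lambda+\delta Z|^\alpha=1$. Taylor expansion gives $1-\lambda^2\sim(\alpha-1)\delta^2$ as $\delta\to0$. Define
\[
L_1=\xi_1=Z_1,\qquad \xi_t=\delta|L_{t-1}|Z_t,\quad L_t=\lambda L_{t-1}+\xi_t,\qquad 2\le t\le n.
\]
Then $\xi$ is a $\cC$-sequence. By symmetry of $Z$, we have $\|L_t\|_\alpha=c$ for all $t$, and $\|\xi_t\|_\alpha=\delta c^2$ for $t\ge2$.

Take $a_j=\lambda^{N-j}$. For $N<t\le n$,
\[
\Bigl\|\sum_{j=1}^Na_j\xi_{t-N+j}\Bigr\|_\alpha=\|L_t-\lambda^NL_{t-N}\|_\alpha\ge(1-\lambda^N)c.
\]
Apply Theorem~\ref{thm:transfer}(ii) and let $n\to\infty$. Since $\sum_ja_j^2\le(1-\lambda^2)^{-1}$, any valid constant is at least $(1-\lambda^N)(1-\lambda^2)^{1/2}/(\delta c)$. Letting $N\to\infty$ and then $\delta\to0$ gives $C$.

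(ii) For finite real martingales, Doob's maximal inequality holds in $L^\alpha$ with best constant $\alpha/(\alpha-1)$ \citep{DG}. For $\alpha\ge2$, the $L^\alpha$-norm of the final value is at most $\alpha-1$ times that of the square function, and this constant is also best \citep{Bur}. The upper bounds follow from Theorem~\ref{thm:transfer}(i).

For sharpness, take a martingale $f_0,\dots,f_n$ in $L^\alpha$ that nearly attains the constant in question. Multiply $(f_0,f_1-f_0,\dots,f_n-f_{n-1})$ by one independent symmetric sign. This gives an $\cM$-sequence $\xi$ with the same absolute partial sums and the same square function.

In \eqref{eq:ratio}, exactly $N-n$ windows contain all of $\xi$, and on these each functional takes its value for the whole martingale. At most $2n$ other windows contribute, each at most $\E(\sum_j|\xi_j|)^\alpha$. As $N\to\infty$, the ratio of the two values of $\rho$ therefore tends to the ratio of the two $L^\alpha$-norms.
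\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sv}]
We first prove a version of Theorem~\ref{thm:transfer}(i) that preserves the independence of volatilities and innovations. Fix $H\in\cH_N$ and put
\[
W=H(X_1,\dots,X_N),\qquad\sigma^*=\max_{1\le j\le N}\sigma_j,\qquad d_r=r^\alpha\PP[|X_0|>r].
\]
The function $r\mapsto d_r$ is slowly varying. As in the proof of necessity, $\PP[\sigma^*>r]=O(\PP[|X_0|>r])$. Moreover,
\[
\bigl|(W\wedge r)^\alpha-W^\alpha\1(\sigma^*\le r)\bigr|\le r^\alpha\1(\sigma^*>r)+r^{-\varepsilon}W^{\alpha+\varepsilon}\1(\sigma^*\le r).
\]
The variable $W$ is at most a constant times $\sigma^*\max_j|Z_j|$. By independence and Karamata's theorem, the right-hand side has expectation $O(d_r)$.

For fixed $T>1$, as $u\to\infty$,
\[
\frac{\E[(W\wedge Tu)^\alpha-(W\wedge u)^\alpha]}{d_u}=\frac1{d_u}\int_u^{Tu}\alpha r^{\alpha-1}\PP[W>r]\,dr\to\alpha\,\tau(H)\log T.
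\]
Define $s_j=(\alpha d_u\log T)^{-1/\alpha}\sigma_j\1(u<\sigma^*\le Tu)$. These variables are independent of the innovations. The last two displays give
\[
\limsup_{u\to\infty}\bigl|\E H(s_1Z_1,\dots,s_NZ_N)^\alpha-\tau(H)\bigr|=O(1/\log T).
\]
In particular, $m\E s_j^\alpha\to1$ when first $u\to\infty$ and then $T\to\infty$.

Take $H=|x_1|\wedge|x_{t+1}|$, so that $\tau(H)=\chi_t$. The first bound follows from Jensen's inequality for the concave function $(v,v')\mapsto\E[v|Z|^\alpha\wedge v'|Z'|^\alpha]$. For normal $Z$ and $\alpha\ge2$, the second follows from
\[
\Bigl\|\sum_ja_js_jZ_j\Bigr\|_\alpha^2=\|Z\|_\alpha^2\,\Bigl\|\sum_ja_j^2s_j^2\Bigr\|_{\alpha/2}\le\sum_ja_j^2\,(m\E s_j^\alpha)^{2/\alpha}.
\]
Both bounds are equalities for the model with $\sigma_t=Y$ for all $t$, in which $\tau(H)=\E H(Z_1,\dots,Z_N)^\alpha/m$.
\end{proof}

\end{document}
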